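# A NECESSARY AND SUFFICIENT FREQUENCY OF SWEEPS FOR RELAXATION AND PROJECTION METHODS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

We study exact dual block relaxation for minimizing, over a Hilbert space, a strongly convex cost with Lipschitz gradient plus $N\ge 3$ convex terms. Successive orthogonal projection and Dykstra's algorithm are special cases. Suppose that, for each $k$, a sweep of bounded length through all the blocks is made between iterations $\tau_{k-1}$ and $\tau_k$, the order being otherwise arbitrary. We prove that in infinite dimension norm convergence is guaranteed if and only if $\sum_k (k\tau_k)^{-1/2}=\infty$. For three or four blocks the criterion is the same when each block is only required to appear somewhere between $\tau_{k-1}$ and $\tau_k$. Thus gaps of order $(\log k)^2$ are safe, while gaps of order $(\log k)^{2+\varepsilon}$ permit divergence, even for projections on three subspaces. In finite dimension, essentially cyclic projection on three subspaces with period $T$ can need $\exp(c\sqrt T)$ iterations to halve the error, although the dual has a solution of bounded size. This order of the exponent is sharp.

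*Key words:* Gauss–Seidel relaxation, quasi-cyclic order, products of projections, Dykstra's algorithm, norm convergence.

## 1. Introduction

Let $H$ be a real Hilbert space. Our problem is

$$\text{minimize}\quad F(x)=f(x)+\sum_{i=1}^N h_i(x)\qquad\text{over } x\in H, \tag{1}$$

under two standing assumptions.

**Assumption A.** The function $f:H\to R$ is differentiable and strongly convex, and $\nabla f$ is Lipschitz with constant $L\ge1$. The cost is scaled so that

$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\tfrac12\|y-x\|^2\qquad\forall x,y. \tag{2}$$

**Assumption B.** Each $h_i:H\to(-\infty,\infty]$ is convex and lower semicontinuous, and $F$ is finite at some point.

Problem (1) then has a unique solution $x^*$. A linear system $Ex=0$, divided into $N$ groups of equations, is represented by taking $h_i$ to be the indicator function of the subspace $C_i$ defined by the $i$th group. Bounds on the variables and nondifferentiable costs can be entered as further terms.

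The dual problem is

$$\text{minimize}\quad q(p)=f^*\Big(-\sum_{i=1}^N p_i\Big)+\sum_{i=1}^N h_i^*(p_i)\qquad\text{over } p\in H^N, \tag{3}$$

where $f^*$ and $h_i^*$ are the conjugate functions. We call $p$ the price vector and $p_i$ its $i$th *block*, and we write $|p|=\sum_i\|p_i\|$. The primal vector $x(p)$ is defined by $\nabla f(x(p))=-\sum_i p_i$.

Problem (3) may have no solution, but its infimum is $q^*=-F(x^*)$. Indeed, $q$ is the conjugate of the convex function $u\mapsto\inf_x\{f(x)+\sum_i h_i(x+u_i)\}$, which is lower semicontinuous at $0$ by (2) and weak compactness. From (2) and Fenchel's inequality for the $h_i$ we also get

$$\tfrac12\|x(p)-x^*\|^2\le q(p)-q^*. \tag{4}$$

The relaxation method minimizes $q$ over one block at a time. If $f(x)=\frac12\|x-x^0\|^2$ and the $h_i$ are indicators of convex sets, it is Dykstra's algorithm [2, 5, 14]. If the sets are subspaces, each iteration projects the current primal vector orthogonally on one of them.

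Our question is how far the order of relaxation may depart from a cyclic one. Following Tseng and Bertsekas [15], we divide the iterations into consecutive *windows* of lengths $b_1,b_2,\ldots$, require each block to be relaxed in each window, and put $\tau_k=b_1+\cdots+b_k$. They showed, for strongly convex separable costs in finite dimension, that the windows may grow: $\sum 1/b_k=\infty$ suffices. Kiwiel [7] later removed the growth restriction for a broad class of finite-dimensional problems.

In infinite dimension the order matters, even for subspaces. Products of finitely many projections always converge weakly (Amemiya and Ando [1]). They converge in norm for two subspaces (von Neumann [16]), for cyclic orders (Halperin [4]) and for bounded $b_k$ (Sakai [12]). Sakai asked whether his theorem extends to a larger class of orders. The widest deterministic class that we know of is due to Melo, da Cruz Neto and Machado de Brito [10]; see also Thimm [13]. In our notation, each window must contain a *sweep*, meaning a bounded number of consecutive iterations covering all blocks, and $\sum1/\tau_k=\infty$. This permits $b_k$ of order $\log k$. Noncyclic orders for Dykstra's algorithm are studied in [6], and infinitely many subspaces in [3]. On the other side, Paszkiewicz [11] found a divergent product of five projections, and Kopecká and Müller [8] one of three; see also [9]. These constructions do not seek to control the window lengths, and they do not locate the boundary between convergence and divergence.

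We determine this boundary. Fix $N\ge3$ and any integers $b_k\ge N$, and let $H$ be infinite dimensional. *The method converges in norm, for every problem (1) and every order with a sweep in each window, if and only if*

$$\sum_{k=1}^\infty\frac1{\sqrt{k\,\tau_k}}=\infty. \tag{5}$$

*For $N=3$ and $N=4$ the same is true without the requirement of sweeps.* No monotonicity of $\{b_k\}$ is assumed. Sufficiency comes with a rate that does not depend on the dimension (Proposition 1). Necessity holds already for projections on three subspaces, with a solvable dual problem (Proposition 2).

If $b_k$ is of order $(\log k)^\beta$, condition (5) says that $\beta\le2$. In particular, the condition of [15] does not carry over to Hilbert space, and that of [10, 13] is not the best possible. The construction also shows that, uniformly over finite-dimensional problems, the effect of the period $T$ of an essentially cyclic order is exponential in $\sqrt T$ (Proposition 3).

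One case remains incomplete. For $N\ge5$ and windows without sweeps, we show that (5) is necessary and that $\sum1/\tau_k=\infty$ is sufficient, so the critical value of $\beta$ lies between 1 and 2.

## 2. Algorithm description

The method starts from any $p^0$ with $q(p^0)<\infty$. Iteration $r=1,2,\ldots$ transforms $p^{r-1}$ into $p^r$ as follows.

**Relaxation Iteration**

1. Choose a block $s=s^r$, and keep $p_i^r=p_i^{r-1}$ for $i\ne s$.
2. Let $x^r$ minimize $f(x)+h_s(x)+\langle\sum_{i\ne s}p_i^r,x\rangle$.
3. Set $p_s^r=-\nabla f(x^r)-\sum_{i\neq s}p_i^r$.

The minimizer exists and is unique by Assumptions A and B. We have $x^r=x(p^r)$, and we put $x^0=x(p^0)$. The relaxed block satisfies the Complementary Slackness condition

$$p_s^r\in\partial h_s(x^r). \tag{6}$$

Relaxing the same block a second time in succession changes nothing.

Let $\tau_0=0$ and $\tau_k=\tau_{k-1}+b_k$, where $b_k\ge N$. The $k$th window consists of iterations $\tau_{k-1}+1,\ldots,\tau_k$. We use two assumptions on the order, the second stronger than the first.

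**Assumption C.** Every block is relaxed in every window.

**Assumption D.** There is an integer $K$ such that every window contains a string of at most $K$ consecutive iterations in which every block is relaxed.

Assumption D describes the common practice of working on selected blocks and occasionally passing through all of them.

## 3. Convergence analysis

We bound the dual error by the product of a residual and the distance traveled by the prices, an idea that goes back to Boyle and Dykstra [2]. The residual is measured at the end of a sweep, where its square is controlled by the decrease of the dual cost with no dependence on the window length. Comparing the two factors over dyadic ranges of iterations then leads to (5).

**Lemma 1.** *Let $p,p'$ have finite dual costs, and let $x=x(p)$, $x'=x(p')$. For each $i$ with $p_i\ne p_i'$ suppose that $p_i\in\partial h_i(y_i)$. Then, summing over these $i$,*

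$$q(p')-q(p)\ge\tfrac12\|x'-x\|^2+\sum_i\langle y_i-x,\,p_i'-p_i\rangle .$$

**Proof.** Put $t=-\sum p_i$ and $t'=-\sum p_i'$. By (2),

$$f^*(t')-f^*(t)-\langle x,t'-t\rangle=f(x)-f(x')-\langle t',x-x'\rangle\ge\tfrac12\|x-x'\|^2 .$$

Add the inequalities $h_i^*(p_i')-h_i^*(p_i)\ge\langle y_i,p_i'-p_i\rangle$. □

Write $a_r=\|x^r-x^{r-1}\|$. Lemma 1, (6) and the Lipschitz condition give

$$q(p^{r-1})-q(p^r)\ge\tfrac12a_r^2,\qquad |p^r-p^{r-1}|\le La_r. \tag{7}$$

A *run* is a set of consecutive iterations $m+1,\ldots,n$. Its *gain* is $q(p^m)-q(p^n)$, and its *diameter* is that of $\{x^m,\ldots,x^n\}$. It is *complete* if it relaxes every block. In this section the constants in $O(\cdot)$ depend only on $L$, and on $K$ when Assumption D is used.

**Lemma 2.** *A run of gain $G$ that involves at most two blocks has diameter $O(\sqrt G)$.*

**Proof.** After deleting immediate repetitions we may assume that the blocks alternate. By (7), $a_{m+1}^2\le2G$, which settles the case $n=m+1$. Otherwise choose $r\in\{m+2,\ldots,n\}$ with $a_r$ minimal. The two blocks of $p^r$ satisfy Complementary Slackness with $x^r$ and $x^{r-1}$ respectively. For $m+1\le l\le n$, Lemma 1 with $p=p^r$, $p'=p^l$ and (7) yield

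$$\tfrac12\|x^l-x^r\|^2\le G+La_r\sum_{t=m+2}^na_t\le G+L\sum_{t=m+2}^na_t^2\le(1+2L)G.\qquad\square$$

**Lemma 3.** *Suppose that Assumption D holds, or that Assumption C holds and $N\le4$. Then a window of gain $G$ contains a complete run of diameter $O(\sqrt G)$.*

**Proof.** Under Assumption D, (7) shows that the sweep has diameter at most $\sqrt{2KG}$. In the other case take a shortest complete run in the window. Its first and last blocks each occur in it only once. The iterations between them therefore involve at most two blocks, and we apply Lemma 2 and (7). □

**Proposition 1.** *Let Assumption C hold.*

(a) *If Assumption D holds or $N\le4$, put $\Phi(r)=\sum_{k\ge1:\,\tau_k\le r}(k\tau_k)^{-1/2}$.*

(b) *Otherwise put $\Phi(r)=\sum_{k\ge1:\,\tau_k\le r}1/\tau_k$.*

*There are constants $A,\alpha>0$, depending only on $L$ (and on $K$, if Assumption D is used), such that for every $\bar p$ with $q(\bar p)\le q(p^0)$ and every $r\geq 1$,*

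$$q(p^r)-q(\bar p)\le A\,\big[q(p^0)-q(\bar p)+|p^0-\bar p|^2\big]\,e^{-\alpha\Phi(r)} . \tag{8}$$

*If $\Phi(r)\to\infty$, then $q(p^r)\to q^*$ and $x^r\to x^*$ in norm, whether or not (3) has a solution.*

**Proof.** For $j\ge1$ let *range $j$* consist of the iterations $2^{j-1}<r\le2^j$, and let $G_j$ be its gain. For $j\ge0$ define

$$\Gamma_j=q(p^{2^j})-q(\bar p),\qquad X_j=2^{-j/2}\Big(|p^0-\bar p|+L\sum_{r\le2^j}a_r\Big),\qquad V_j=X_j^2+4L^2\Gamma_j .$$

By (7) and the Cauchy–Schwarz inequality,

$$\sum_{r\text{ in range }j}a_r\le\sqrt{2^jG_j}. \tag{9}$$

Hence $X_j\le X_{j-1}/\sqrt2+L\sqrt{G_j}$, and so $X_j^2\le\frac34X_{j-1}^2+3L^2G_j$. It follows that

$$V_{j-1}-V_j\ge\tfrac14X_{j-1}^2+L^2G_j\ge\max\{\tfrac13X_j^2,\;G_j\}. \tag{10}$$

Suppose that range $j$ contains a complete run of diameter $\rho$, ending at iteration $r$. Each block of $p^r$ satisfies Complementary Slackness with a point within $\rho$ of $x^r$. Lemma 1 and (7) give

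$$\Gamma_j\le q(p^r)-q(\bar p)\le\rho\,|p^r-\bar p|\le\rho\,2^{j/2}X_j. \tag{11}$$

Let $m_j$ be the number of windows contained in range $j$. Put $\beta_j=(m_j/2^j)^{1/2}$ in case (a) and $\beta_j=m_j/2^j$ in case (b). Suppose that $m_j>0$. In case (a), one of these windows has gain at most $G_j/m_j$, so Lemma 3 allows $\rho=O(\sqrt{G_j/m_j})$. In case (b), by (9), one of them has diameter at most $\sqrt{2^jG_j}/m_j$. In both cases (11) gives

$$\beta_j\Gamma_j\le O\big(\sqrt{G_j}\,X_j\big),$$

and this is trivial if $m_j=0$. Since $\beta_j\le1$, we conclude from (10) that $c\beta_jV_j\le V_{j-1}-V_j$ for a constant $c\in(0,1]$. Therefore

$$4L^2\Gamma_J\le V_J\le V_0\prod_{j=1}^J(1+c\beta_j)^{-1}. \tag{12}$$

By (7), $V_0\le2|p^0-\bar p|^2+4L^2[q(p^0)-q(\bar p)]$.

At most $m_j+1$ of the numbers $\tau_k$ lie in range $j$. Their contribution to $\Phi$ is at most $2\sqrt{m_j+1}\,2^{-(j-1)/2}$ in case (a), and at most $(m_j+1)2^{1-j}$ in case (b). So $\Phi(r)=O(1+\sum_{j\le J}\beta_j)$ for $2^J\le r<2^{J+1}$. Now (8) follows from (12), the inequality $1+c\beta_j\ge e^{c\beta_j/2}$ and the monotonicity of $q(p^r)$. The last assertion follows from (4), because $q(\bar p)$ can be taken arbitrarily close to $q^*$. □

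## 4. Necessity of the condition

From now on $f(x)=\frac12\|x-x^0\|^2$, $p^0=0$, and $h_i$ is the indicator of a closed subspace $C_i$. Thus $x^r=P_{s^r}x^{r-1}$, where $P_i$ is the orthogonal projection on $C_i$.

As in [8, 9, 11], we carry the iterates along an orthonormal sequence, turning slowly from $e_j$ to $e_{j+1}$ in the $j$th *stage*. The difficulty is to do this quickly and in spite of the compulsory sweeps. Our stage takes about $2^j$ iterations and has a free parameter $\kappa_j$. It incurs a squared error of order $1/\kappa_j$, and each extra projection inserted into it adds about $\kappa_j2^{-j}$. Balancing the two terms produces the square root in (5).

We will not compute the iterates. We compare them with a *route*, which is a sequence of vectors that starts at $x^0$ and proceeds by steps and jumps. A *jump* adds an arbitrary vector. There is one *step* for each iteration $r$, and it adds an arbitrary vector of $C_{s^r}^\perp$. The *defect* of the step is the squared distance from the resulting vector to $C_{s^r}$.

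**Lemma 4.** *Suppose that a route reaches $y$ after $r$ steps with total defect $S$, and jumps whose norms sum to $B$. Then $\|x^r-y\|\le\sqrt S+B$.*

**Proof.** We use induction along the route. Jumps are covered by the triangle inequality. For a step from $y$ to $y'$ with defect $d$ and $P=P_{s^r}$, we have $Py'=Py$. Hence

$$\|x^r-y'\|^2=\|P(x^{r-1}-y)\|^2+d\le(\sqrt S+B)^2+d\le(\sqrt{S+d}+B)^2.\qquad\square$$

We now define three subspaces. Let $j_0$ exceed a sufficiently large absolute constant. Let $j$ range over a finite or infinite interval of integers starting at $j_0$, and let numbers $1\le\kappa_j\le j^2$ be given. Write $\bar\kappa_j$ for the largest of those of $\kappa_{j-1},\kappa_j,\kappa_{j+1}$ that are defined. Here and in the Appendix, $O(\cdot)$ and $o(\cdot)$ are uniform in $j_0$ and $\{\kappa_j\}$.

The space $H$ has countably many real coordinates, called *variables*. Each variable $a$ has a weight $\omega(a)>0$, and the squared norm is $\sum\omega(a)a^2$. There are variables $z_j$ of weight 1, with corresponding unit vectors $e_j$. The variables $z_j$ and $z_{j+1}$ are joined by the $j$th *circuit*, whose parameters are

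$$n=\lceil2\log_2j\rceil,\qquad R=2^n,\qquad\eta=2^{-\lfloor j^{1/4}\rfloor},\qquad\mu=2^{-\lfloor j^{1/2}\rfloor}. \tag{13}$$

The circuit has three layers of variables of its own.

(i) There are variables $w_1,\ldots,w_{n-1}$ of weight $R^{-4}$. With the conventions $w_0=z_{j+1}$ and $w_n=0$, the *links* of the circuit are the linear forms

$$\xi=w_{i-1}-w_i-d\,2^{-i}(z_j+z_{j+1}),\qquad i=1,\ldots,n,\quad d\in\{0,1\}. \tag{14}$$

This link has *level* $i$ and *label* $\ell=4i+2d+(j\bmod2)$.

(ii) Each link has two variables $u$ and $v$, of weights $\mu\eta^{3\ell}$ and $\mu\eta^{-3\ell}$. They split the link into three *arms*, of *classes* 1, 2 and 3:

$$\psi_1=\xi-u,\qquad\psi_2=u-v,\qquad\psi_3=v .$$

(iii) Each arm $\psi$ of a link of level $i$ has a variable $\hat\psi$, called its *copy*, of weight $2^{i-j}\kappa_j$.

With indices read modulo 3, let $C_s$ be the closed subspace defined by

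$$\hat\psi=\psi\ \text{ for all arms of class }s,\qquad\hat\psi=0\ \text{ for all arms of class }s-1. \tag{15}$$

A finitely supported vector $y$ can be brought into $C_s$ by changing copies only. Thus

$$\operatorname{dist}(y,C_s)^2\le\sum_{\text{class }s}\omega(\hat\psi)(\hat\psi-\psi)^2+\sum_{\text{class }s-1}\omega(\hat\psi)\hat\psi^2. \tag{16}$$

Taken together, the equations (15) of one circuit make all its arms, copies and links vanish. By (14) they then make all its variables vanish, including $z_j$ and $z_{j+1}$. These are finitely many equations, so the form $z_{j_0}$ is a linear combination of those of circuit $j_0$. Therefore

$$C_1\cap C_2\cap C_3=\{0\},\qquad e_{j_0}\in C_1^\perp+C_2^\perp+C_3^\perp. \tag{17}$$

To *push* an amount $\Delta$ along a linear form $\sum\gamma_aa$ is to increase each variable $a$ by $\Delta\gamma_a/\omega(a)$. The vector added is orthogonal to the kernel of the form. The variables other than the copies are called *core* variables. A *move of class $s$* pushes amounts $\Delta_\psi$ along finitely many arms of class $s$, and so changes core variables only. The next lemma is proved in the Appendix.

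**Lemma 5.** *For each $j$, the core can be taken from $e_j$ to $e_{j+1}$ by some jumps and between $2^j$ and $9\cdot2^j$ moves, with the following properties.*

(a) *Only arms of circuits $j-1,j,j+1$ are ever nonzero or pushed along, and an arm of level $i$ is always $O(2^{-i})$.*

(b) *In each move, $\sum_\psi\Delta_\psi^2/\omega(\hat\psi)=O(2^{-j}/\kappa_j)$, and each arm changes by at most $2^{-j+o(j)}$.*

(c) *Evaluate $\sum\omega(\hat\psi)\psi^2$ after each move, over the arms of the class of that move. The total over all moves is $O(j^{-2})$.*

(d) *The norms of the jumps sum to $O(j^{-2})$. The number of jumps and of changes of class is at most $2^{o(j)}$.*

Define *stage $j$* to be the order obtained by replacing each move of class $s$ with the two blocks $s,\,s+1$. It has between $2\cdot 2^j$ and $18\cdot2^j$ iterations.

**Lemma 6.** *Start from $x^0=e_{j_0}$ and execute stages $j_0,\ldots,J$. Let at most $m_j$ additional projections on $C_1$, $C_2$ or $C_3$ be inserted, at arbitrary places, into stage $j$. Then the final iterate $x$ satisfies*

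$$\|x-e_{J+1}\|^2=O\Big(\sum_{j=j_0}^J\Big(\frac1{\kappa_j}+\frac{m_j\bar\kappa_j}{2^j}\Big)\Big). \tag{18}$$

**Proof.** We construct a route whose core follows Lemma 5. Call a vector *ready for class $s$* if its copies of class $s+1$ equal their arms and its other copies are zero. Starting from such a vector, carry out a move of class $s$ in three operations.

1. As the step for block $s$, push $\Delta_\psi$ along each form $\psi-\hat\psi$. This performs the move on the core and leaves $\hat\psi=-\Delta_\psi/\omega(\hat\psi)$. By (16), the defect is at most $2\sum_{\text{class }s}[\Delta_\psi^2/\omega(\hat\psi)+\omega(\hat\psi)\psi^2]$.
2. By a jump, give the copies of class $s+1$ the new values of their arms.
3. As the step for block $s+1$, push $\Delta_\psi$ along each form $\hat\psi$ of class $s$. The result lies in $C_{s+1}$ and is again ready for class $s$.

By Lemma 5(b) and (c), these steps have total defect $O(1/\kappa_j)$ in stage $j$. By (a) and (b), each jump in operation 2 has norm at most $2^{-3j/2+o(j)}$.

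We also reset the copies by a jump whenever the class changes, the core jumps, or a stage begins or ends. By (a), each reset has norm at most $2^{-j/2}j^{O(1)}$. In view of (d), all the jumps of stage $j$ have total norm $O(j^{-2})$.

For an inserted projection, take the zero step. Each copy is then zero, or a value taken by its arm, or $-\Delta_\psi/\omega(\hat\psi)$. By (16), (a) and (b), the defect is

$$O\Big(2^{-j}/\kappa_j+\sum_i2^{i-j}\bar\kappa_j\,4^{-i}\Big)=O(2^{-j}\bar\kappa_j).$$

Lemma 4 now gives (18), since $(\sum j^{-2})^2\le\sum j^{-2}\le\sum1/\kappa_j$. □

**Proposition 2.** *Let $N\ge3$ and $b_k\ge N$, and suppose that $\sum_k(k\tau_k)^{-1/2}<\infty$. In every infinite-dimensional Hilbert space there are closed subspaces $C_1,\ldots,C_N$, a unit vector $x^0$, and an order in which every window begins with $1,2,\ldots,N$, such that:*

(a) *$x^*=0$, and the dual problem has a solution;*

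(b) *$\|x^r\|\ge\frac12$ for all $r$, and $\{x^r\}$ does not converge in norm.*

**Proof.** It is enough to work in one separable space. Let $M(r)$ be the number of windows that begin among the first $r$ iterations. Since $\sqrt m\le\sum_{k\le m}k^{-1/2}$,

$$\sum_{j\ge0}\sqrt{2^{-j}\big(M(2^j)-1\big)}\le\sum_{k\ge1}k^{-1/2}\sum_{j:\,2^j\ge\tau_k}2^{-j/2}\le4\sum_{k\ge1}(k\tau_k)^{-1/2}.$$

Hence the numbers $\varepsilon_j=\sqrt{2^{-j}M(2^{j+8})}$ are summable. Take $j_0$ large, and for $j\ge j_0$ set

$$\kappa_j=\min\{j^2,\,1/\varepsilon_j\}\ge1 .$$

Use the subspaces (15), with $C_i=C_3$ for $i>3$, and let $x^0=e_{j_0}$. By (17), $x^*=0$ and $x^0=\sum\bar p_i$ with $\bar p_i\in C_i^\perp$. Such a $\bar p$ solves the dual, which proves (a).

Reserve the first $N$ iterations of each window for the blocks $1,\ldots,N$. Fill the remaining iterations with stages $j_0,j_0+1,\ldots$ in succession. The stages up to $j$ need fewer than $2^{j+6}$ iterations. Also $NM(2^{j+7})\le2^{j+6}$ for all $j\ge j_0$ if $j_0$ is large. So stage $j$ ends by iteration $2^{j+7}$, and we may take $m_j=NM(2^{j+7})$ in Lemma 6. For $|j'-j|\le1$,

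$$m_j\kappa_{j'}2^{-j}\le2N\varepsilon_{j'}^2\kappa_{j'}\le2N\varepsilon_{j'},\qquad\text{and}\qquad 1/\kappa_j\le j^{-2}+\varepsilon_j .$$

For $j_0$ large, the right side of (18) is therefore at most $\frac14$ for every $J$. At the end of stage $J$ the iterate is within $\frac12$ of $e_{J+1}$. These unit vectors are $\sqrt2$ apart and $\|x^r\|$ is nonincreasing, so (b) follows. □

Propositions 1(a) and 2 together establish criterion (5). The same estimates have a finite-dimensional consequence. Say that an order has *period $T$* if any $T$ consecutive iterations include every block.

**Proposition 3.** *There are absolute constants $c,c',D,T_0>0$ with the following property. Let $T\ge T_0$. Consider three subspaces of a finite-dimensional Euclidean space with intersection $\{0\}$, a unit vector $x^0$ for which the dual has a solution with $|\bar p|\le D$, and an order of period $T$.*

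(a) *In every such instance, $\|x^r\|<\frac12$ for $r\ge e^{c'\sqrt T}$.*

(b) *In some such instance, $\|x^r\|\ge\frac12$ for $r\le e^{c\sqrt T}$.*

**Proof.** For (b), take $b_k=T$, begin each window with $1,2,3$, and fill the remaining iterations with stages as before. Let $\kappa_j=\min\{j^2,\sqrt T\}$. Then $m_j=O(1+2^j/T)$, so the $j$th term in (18) is $O(j^{-2}+T^{-1/2})$.

Fix a large absolute constant $j_0$, and use only the circuits $j_0\le j\le J=\lfloor c_0\sqrt T\rfloor$, with $c_0$ a small absolute constant. The space is finite dimensional, and the right side of (18) is at most $\frac14$. Thus $\|x^r\|\ge\frac12$ for at least $2^J$ iterations, after which the order may be continued with period $T$ in any way. For $T\ge j_0^4$, circuit $j_0$ does not depend on $T$. The dual solution given by (17) then has $|\bar p|\le D$ for an absolute constant $D$.

For (a), apply Proposition 1(a) with $b_k=T$. Here $\Phi(r)\ge T^{-1/2}\log(r/T)$, and (4) and (8) give

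$$\|x^r\|^2\le A(1+2D^2)\,(r/T)^{-\alpha/\sqrt T}.\qquad\square$$

## Appendix. Implementation of a stage

We prove Lemma 5. Fix $j$, with parameters (13). Call a quantity *negligible* if it is $O(j^{-m})$ for every $m$; an example is $j^{O(1)}\eta$. Only the links of circuits $j-1,j,j+1$ take part. Their number and their labels are $O(\log j)$. The label of a link of circuit $j$ is shared by no other link of these three circuits.

The parameters $\eta$ and $\mu$ of neighboring circuits differ by factors of at most 2. Hence a link of label $\ell'$ in any of the three circuits has variables $u',v'$ with

$$\omega(u')\le j^{O(1)}\mu\eta^{3\ell'},\qquad\omega(v')\le j^{O(1)}\mu\eta^{-3\ell'}. \tag{A1}$$

For large $j$ all these weights lie between $\mu^2$ and $\mu^{1/2}$.

*Turning by pushes along links.* For $0\le\theta\le1$ let

$$\zeta(\theta)=\frac{(1-\theta,\,\theta)}{\sqrt{(1-\theta)^2+\theta^2}} .$$

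Then $\zeta'(\theta)=I(\theta)(-\theta,1-\theta)$ with $1\le I(\theta)\le3$, and $\zeta''$ is bounded. For $\theta=\sum_{i=1}^nd_i2^{-i}$ with $d_i\in\{0,1\}$, define the core vector $Y(\theta)$ by

$$(z_j,z_{j+1})=\zeta(\theta),\qquad w_i=(z_j+z_{j+1})\sum_{l>i}d_l2^{-l},$$

with all other variables zero. This formula for $w_i$ is consistent with $w_0=z_{j+1}$ and $w_n=0$. We have $Y(0)=e_j$, and we put $Y(1)=e_{j+1}$.

At $Y(\theta)$ the link (14) has the value $(d_i-d)2^{-i}(z_j+z_{j+1})$. Call the $n$ links with $d=d_i$ *selected*. They vanish at $Y(\theta)$, and their sum is the form $-\theta z_j+(1-\theta)z_{j+1}$.

A *round* pushes $\delta=I(\theta)R^{-6}$ along each selected link in turn. It adds $R^{-6}\zeta'(\theta)$ to $(z_j,z_{j+1})$ and restores all the $w_i$. To pass from $Y(\theta)$ to $Y(\theta+1/R)$, we make $R^5$ rounds and then jump. Since the $w_i$ have weight $R^{-4}$ and size $O(2^{-i})$, this jump has norm $O(R^{-2})$. The $R$ jumps of this kind have total norm $O(j^{-2})$.

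During these rounds, including partly completed pushes, $z_j$ and $z_{j+1}$ stay within $O(1/R)$ of their values at $Y(\theta)$. The variables $w_1,\ldots,w_{n-1}$ stay within $\delta R^4=O(R^{-2})$ of theirs. The $w$-variables of the neighboring circuits stay zero. Let $\bar\xi$ denote the value of a link $\xi$ at $Y(\theta)$. For every link of level $i$ in the three circuits we obtain

$$\bar\xi=O(2^{-i}),\qquad\xi-\bar\xi=O(2^{-i}/R). \tag{A2}$$

*Carrying out one push by moves.* Consider the push of $\delta$ along a selected link $\xi$ of level $i$ and label $\ell$. Put

$$\nu_1=2^j\mu\eta^{3\ell+1},\qquad\nu_2=2^j\mu\eta^{-3\ell+1},\qquad\nu_3=2^{j-\lfloor i/2\rfloor}R^{-6}.$$

These are powers of 2, and $1\le\eta\nu_1\le\nu_1\le\nu_2\le\nu_3$ for large $j$. We make moves whose classes form the string

$$\Big[\big(1^{\nu_1}\,2^{\nu_1}\big)^{\nu_2/\nu_1}\;3^{\nu_2}\Big]^{\nu_3/\nu_2}, \tag{A3}$$

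where exponents denote repetition. A maximal substring of one class is called a *phase*. Each class occurs $\nu_3$ times.

In every move we push

$$\Delta=\delta/\nu_3=I(\theta)\,2^{\lfloor i/2\rfloor-j}$$

along the arm of $\xi$ of the current class. Since $\psi_1+\psi_2+\psi_3=\xi$, the net result is the required push. The variables $u,v$ of this link start and end at zero, and in between

$$|u|\le\frac{\nu_1\Delta}{\omega(u)}\le3R\eta,\qquad|v|\le\frac{\nu_2\Delta}{\omega(v)}\le3R\eta .$$

Since $\bar\xi=0$, it follows from (A2) that all three arms of $\xi$ remain $O(2^{-i}/R)$. Moreover,

$$\Delta^2/\omega(\hat\psi)\le9\cdot2^{-j}/\kappa_j. \tag{A4}$$

*Disconnecting the other links.* While (A3) is executed, every other link $\xi'$ of the three circuits is treated as follows. Let $\ell'\ne\ell$ be its label. Call the first and the last fraction $\eta$ of each phase its *ramps*.

Suppose that $\ell'>\ell$. Before (A3), set $u'=\bar\xi'$ and $v'=0$ by a jump. The arms of $\xi'$ are then $\xi'-\bar\xi'$, $\bar\xi'$ and $0$. In each phase of class 2, push along the second arm the amount that makes this arm zero, spreading it evenly over the first ramp. Push the opposite amount evenly over the last ramp. By (A1), the size of this amount is at most

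$$\omega(u')|\bar\xi'|\le j^{O(1)}\eta^2\,2^{-j}\nu_1 .$$

Suppose that $\ell'<\ell$. Before (A3), set $u'=v'=\bar\xi'$ by a jump. The arms are then $\xi'-\bar\xi'$, $0$ and $\bar\xi'$. Treat the third arm in each phase of class 3 in the same way. The amount needed has size

$$\omega(v')|\bar\xi'|\le j^{O(1)}\eta^2\,2^{-j}\nu_2 .$$

In either case, reset $u'$ and $v'$ to zero by a jump after (A3). These operations affect only $u'$ and $v'$, which stay between $0$ and $\bar\xi'$. The amount pushed in one move is at most

$$j^{O(1)}\eta\,2^{-j}. \tag{A5}$$

Outside the ramps, the arm of $\xi'$ of the current class equals $\xi'-\bar\xi'$ in class 1, and equals zero in classes 2 and 3.

*Verification.* There are $R^6$ rounds in the stage, so the number of moves is

$$3\cdot2^j\sum_{i=1}^n2^{-\lfloor i/2\rfloor}\in[3\cdot2^j,\;9\cdot2^j].$$

The variables $z_{j-1}$ and $z_{j+2}$ stay zero, so the arms of all other circuits vanish. Property (a) then follows from (A2) and the bounds on $u,v,u',v'$.

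The first part of (b) follows from (A4) and (A5), because the copies involved have weights at least $2^{-j}$ and $\kappa_j\le j^2$. The second part holds because the amounts pushed are at most $2^{-j}j^{O(1)}$, while the core variables involved have weights at least $2^{-o(j)}$.

For (c), consider first a move outside the ramps. Every arm of its class and of level $i$ is $O(2^{-i}/R)$, so the move contributes

$$O\Big(\sum_i2^{i-j}\bar\kappa_j\,4^{-i}R^{-2}\Big)=O(2^{-j}j^{-2}).$$

A move in a ramp contributes $O(2^{-j}j^2)$ by (a), and such moves form a fraction $2\eta$ of the total. Summing gives $O(j^{-2})$.

For (d), the variables $u',v'$ are set and reset at most $2nR^6=j^{O(1)}$ times. Each of these jumps has norm at most $j^{O(1)}\mu^{1/4}$, so their total is negligible. The other jumps have already been bounded. Finally, every phase has at least $2^{j-o(j)}$ moves, so there are at most $2^{o(j)}$ phases. This proves Lemma 5. □
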